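# Weight Balancing Performs Logit Adjustment up to a Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight balancing is a two-stage method for long-tailed recognition whose second stage retrains a linear classifier with class-balanced loss and weight decay. Hasegawa and Sato explained this stage as an implicit logit adjustment. They showed that each weight vector is within $O(t^2)$ of $t$ times its class mean, where $t$ is the inverse of the effective weight decay. Their theorem assumes centered features and weights that are already small. We remove both assumptions and determine the worst-case error at every strength of weight decay, with an asymptotically exact constant. Under neural collapse with $C$ classes, the error is smaller by a factor of order $C$ than previously shown. The approximation also remains valid until the logits reach $\log C$. We then identify the classifier beyond this threshold: its norms become inversely proportional to the feature norms, so the adjustment turns against the tail classes. For the first stage, we replace the known bound on inter-class cosine similarity by the exact maximum.

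## 1 Introduction

In long-tailed recognition (LTR), a few head classes supply most of the training samples, while all classes count equally at test time. Alshammari et al. (2022) showed that a simple procedure, weight balancing (WB), works well in this setting. Its first stage trains a network with cross entropy (CE) and weight decay (WD). Its second stage freezes the features and retrains the classifier with class-balanced loss (CB) (Cui et al., 2019).

Hasegawa and Sato (2024) proved one theorem for each stage. Their Theorem 1 bounds the cosine similarity between features of different classes. Their Theorem 2 says that the second stage makes each weight vector nearly proportional to its class mean, with the same factor for all classes. Tail classes have longer features in their experiments, so this acts as multiplicative logit adjustment (LA). This result is the basis for their proposal to drop the second stage.

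That theorem comes from expanding the softmax around zero logits, and it assumes the bound on the weights that the expansion needs. It leaves open how accurate the approximation is, how much WD it requires, and what happens with less WD.

**Contribution.** We answer these three questions and also sharpen the first-stage theorem. Our main results are Theorems 2–4.

- 1st stage: we find the exact maximum of the inter-class cosine similarity (Theorem 1 in Sec. 4).
- 2nd stage: we determine the accuracy of implicit LA.
  - An error bound holds for all bounded features, all class sizes, and every strength of WD (Theorem 2 in Sec. 5.1).
  - The bound is optimal, including its leading constant (Theorem 3 in Sec. 5.2).
- 2nd stage: for separated classes, training splits into one problem per class (Theorem 4 in Sec. 5.3). This gives the classifier on both sides of the threshold and shows that weak WD reverses LA (Corollary 1).

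## 2 Related Work

Papyan et al. (2020) described neural collapse (NC), in which features concentrate at their class means and the centered means form a simplex equiangular tight frame (ETF). For imbalanced data, Yang et al. (2022) obtained ETF directions by fixing the classifier, and Thrampoulidis et al. (2022) characterized the max-margin geometry. Dang et al. (2024) showed that nonnegative features collapse to orthogonal vectors of unequal lengths, with explicit margins that contain a term $\log(C-1)$. These works optimize over the features. In the second stage of WB the features are given, and they need not be optimal for the new loss.

The closest work is Hasegawa and Sato (2024), whose statements we recall in Secs. 4 and 5.1. Their later paper (Hasegawa and Sato, 2025) explains why multiplicative LA gives good decision boundaries, which is a separate question from whether retraining produces it.

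Both extremes of regularization are classical. For binary losses, van Rooyen et al. (2015, Proposition 8) showed that strong regularization leads to the centroid classifier. A small-scale expansion for softmax probes with intercepts appears in arXiv:2612.44156. On separable data, vanishing regularization leads to the max-margin classifier (Rosset et al., 2003), which already suggests that long features get short weights. We add the sharp error, the location of the transition, and the solution across it.

Two earlier ideas are related to our analysis. Owen (2007) showed that infinitely imbalanced logistic regression depends on the rare class only through its mean. Replacing a softmax normalizer by a constant is familiar from language modeling (Mnih and Teh, 2012), and Theorem 4 justifies a replacement of this kind.

The cone effect (Liang et al., 2022) is the tendency of deep features to point in similar directions. Pan and Cao (2023) bounded class-level cosine similarities when the average loss is nearly optimal. Our Theorem 1 concerns individual samples under a gradient bound.

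## 3 Preliminaries

There are $C\ge2$ classes, and class $k$ has $N_k\ge1$ samples. Let $N=\sum_kN_k$, and let $\overline N$ be the harmonic mean of the $N_k$. We write $\mathbf g\in\mathbb R^d$ for the feature of a training sample and $y$ for its label. The average over class $k$ is $\mathbb E_k$, and $\mathbb E=\frac1C\sum_k\mathbb E_k$ is the class-balanced average. Put $\boldsymbol\mu_k=\mathbb E_k\mathbf g$ and $\boldsymbol\mu=\mathbb E\mathbf g$. Vector norms are Euclidean.

A classifier $\mathbf W=[\mathbf w_1,\dots,\mathbf w_C]$ gives logits $z_k=\mathbf w_k^\top\mathbf g$, probabilities $p_k=e^{z_k}/\sum_le^{z_l}$, and the loss $\ell_{\rm CE}=-\log p_y$. An ETF of $n$ vectors is a set of $n$ unit vectors with pairwise inner products $-1/(n-1)$.

**Weight Balancing.** We use the second-stage objective of Hasegawa and Sato (2024), which omits the MaxNorm constraint of the original method:

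$$F_{\rm WB}(\mathbf W)=\frac1N\sum_{i=1}^N\frac{\overline N}{N_{y_i}}\ell_{\rm CE}(\mathbf W^\top\mathbf g_i,y_i)+\frac\lambda2\|\mathbf W\|_F^2,\qquad\lambda>0.$$

Equivalently,

$$\frac{F_{\rm WB}(\mathbf W)}{\lambda}=tC\,\mathbb E\,\ell_{\rm CE}+\frac12\|\mathbf W\|_F^2,\qquad t\equiv\frac{\overline N}{\lambda N}.\tag{1}$$

By strong convexity there is exactly one stationary point $\mathbf W^*$, and it is the minimizer.

**Feature Spread.** For $L>0$ and $R\ge1$, call the features *$(L,R)$-bounded* if

$$\|\mathbf g\|\le L\ \text{ for every sample},\qquad\|\mathbb E\,\mathbf g\mathbf g^\top\|_{\rm op}\le L^2/R.$$

The first condition implies the second with $R=1$. A larger $R$ means that the features spread over more directions. Suppose the features equal their class means and the means have ETF or orthogonal directions. Then we can take $R=C-1$, whatever the lengths of the means. We call $s\equiv tL^2$ the *logit scale*.

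**Logit Adjustment.** Given unit class directions $\mathbf u_k$, multiplicative LA with exponent $\gamma$ uses $\mathbf w_k\propto N_k^{-\gamma}\mathbf u_k$ (Kim and Kim, 2020). A positive exponent favors the tail classes. Adding the same vector to all $\mathbf w_k$ changes no prediction.

## 4 First Training Stage: CE and the Feature Norm Determine the Worst Cone Effect

In this section $\mathbf W$ is an ETF. Call $\mathbf g$ *admissible for class $k$* if $\|\mathbf g\|\le L$ and $\|\nabla_{\mathbf g}\ell_{\rm CE}(\mathbf W^\top\mathbf g,k)\|\le\epsilon$. Theorem 1 of Hasegawa and Sato (2024) bounds the cosine between admissible features of different classes by $2\delta_0\sqrt{1-\delta_0^2}$, where

$$\delta_0=\frac{C-1}{CL}\log\frac{(C-1)(1-\epsilon)}\epsilon.$$

It is stated for $\epsilon<1/C$ and $L\le2\sqrt2\log(C-1)$, with $\delta_0\in(1/\sqrt2,1]$.

To give the exact value, let $\mathcal A$ be the compact set of pairs $0\le x\le x'$ that satisfy, with $a=e^{-x}$ and $b=e^{-x'}$,

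$$\frac{(a+(C-2)b)^2+a^2+(C-2)b^2}{(1+a+(C-2)b)^2}\le\frac{C-1}C\epsilon^2,\qquad\frac{x^2}2+\frac{2(C-2)}C\Big(x'-\frac x2\Big)^2\le\frac{CL^2}{C-1}.\tag{2}$$

**Theorem 1.** *Let $d\ge C\ge3$, $0<\epsilon<1/2$, and $L>0$. Admissible features exist if and only if $\mathcal A\ne\emptyset$. In that case, put $x_*=\min\{x:(x,x')\in\mathcal A\}$. Over admissible features $\mathbf g,\mathbf g'$ of two different classes,*

$$\max\cos(\mathbf g,\mathbf g')=1-\frac{C-1}{C}\frac{x_*^2}{L^2}\le1-\frac{C-1}{CL^2}\log^2\frac{1-\epsilon}\epsilon.$$

The maximum is attained, so no better bound follows from these hypotheses. For an example, take $L=2\sqrt2\frac{C-1}C\log(C-1)$ and let $\epsilon$ increase to $1/C$. The earlier bound tends to the trivial value $1$, while ours stays below $7/8$.

## 5 Second Training Stage: Accuracy and Limits of Implicit LA

Sec. 5.1 bounds the error of implicit LA, Sec. 5.2 shows that the bound is optimal, and Sec. 5.3 describes the classifier once the approximation fails. All proofs are in Appendix A.2.

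### 5.1 One equation bounds the error for every WD

Hasegawa and Sato (2024) take $N_k=N_1\rho^{-(k-1)/(C-1)}$ and treat the features as bounded. Their Theorem 2 assumes $\boldsymbol\mu=\mathbf 0$ and $\|\mathbf w_k^*\|=O(1/(\lambda\rho C))$, and concludes that

$$\|\mathbf w_k^*-t\boldsymbol\mu_k\|=O\big(1/(\lambda\rho C)^2\big).$$

Their appendix allows $\boldsymbol\mu\ne\mathbf0$ at the cost of an extra term $t\|\boldsymbol\mu\|$.

The quantity $1/(\lambda\rho C)$ is their estimate of $t$, so we read their bound as $O(t^2)$. We keep $t$ itself because its dependence on $\rho$ has a logarithmic factor: for fixed $\rho>1$, $t\sim\rho\log^2\rho/(\lambda C(\rho-1)^2)$ as $C\to\infty$.

For $m\ge0$, let $\omega(m)\in[0,m]$ be the unique solution of

$$\log(1+R\omega)=s(m-\omega),\tag{3}$$

and put $\omega_*=\omega(1)$. The function $\omega$ is increasing, and $\omega(m)\le(e^{sm}-1)/R$.

**Theorem 2.** *Let the features be $(L,R)$-bounded. The following hold for all class sizes and all $\lambda>0$.*

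*(a) There is a vector $\tilde{\boldsymbol\mu}$ with $\|\tilde{\boldsymbol\mu}\|\le L/\sqrt R$ such that, for every $k$,*

$$\|\mathbf w_k^*-t(\boldsymbol\mu_k-\tilde{\boldsymbol\mu})\|\le tL\,\omega\big(\|\boldsymbol\mu_k-\tilde{\boldsymbol\mu}\|/L\big).$$

*(b) There is an absolute constant $K$ such that, for every $k$,*

$$\|\mathbf w_k^*-t(\boldsymbol\mu_k-\boldsymbol\mu)\|\le\Big(1+K\frac{\log(eR)}{\sqrt R}\Big)\,tL\,\omega_*.$$

Part (a) has no hidden constant. Since the shift is common to all classes, it compares $\mathbf W^*$ with a classifier that predicts $\arg\max_k\boldsymbol\mu_k^\top\mathbf g$.

Part (b) can be compared directly with the earlier theorem. For $s\le1$, equation (3) gives $s/(2R)\le\omega_*\le2s/R$, so

$$\|\mathbf w_k^*-t(\boldsymbol\mu_k-\boldsymbol\mu)\|=O(t^2L^3/R).$$

Taking $R=1$ recovers the $O(t^2)$ bound without any assumption on the weights. It also shows that the term $t\|\boldsymbol\mu\|$ comes from a shift that does not affect predictions. Under NC we can take $R=C-1$. For fixed $\lambda$, $\rho$, and $L$, the error then improves from $O(C^{-2})$ to $O(C^{-3})$.

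### 5.2 Collapsed features attain the bound

**Theorem 3.** *Let $R$ be a positive integer such that $R+1$ divides $C$, and let $d\ge R$. Assign $C/(R+1)$ classes to each vector of an ETF of $R+1$ vectors. Let every feature equal $L$ times the vector of its class. These features are $(L,R)$-bounded and have $\boldsymbol\mu=\mathbf0$. For all class sizes, all $\lambda>0$, and every $k$,*

$$\|\mathbf w_k^*-t\boldsymbol\mu_k\|\ge\max\Big\{\frac13,\ 1-\frac4{\log(eR)}\Big\}\,tL\,\omega_*.$$

For such $C$ and $R$, the worst-case error over $(L,R)$-bounded features is therefore within absolute constant factors of $tL\omega_*$. As $R\to\infty$, it equals $(1+o(1))\,tL\omega_*$, uniformly in $\lambda$. The choice $R=C-1$ is ordinary NC, so the rate $C^{-3}$ above cannot be improved.

The two theorems also locate the threshold. Let $s=c\log R$ with $c>0$ fixed. Along any sequence on which $\omega_*$ stays away from zero, (3) forces $1-\omega_*\to1/c$. Also, $1-\omega_*\le\log(1+R)/s$ always holds. Hence

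$$\omega_*\to\max\{0,\,1-1/c\}\qquad(R\to\infty).$$

The worst-case error is thus negligible relative to $tL$ exactly when $c\le1$. In particular, implicit LA does not require small logits.

### 5.3 Weak WD reverses logit adjustment

To go past the threshold, we assume that the classes are separated. For $\eta\in[0,1)$, call the features *$\eta$-separated* if

$$\mathbf g^\top\mathbf g'\le\eta\,\mathbf g^\top\mathbf g''$$

whenever $\mathbf g,\mathbf g''$ belong to one class (they may coincide) and $\mathbf g'$ belongs to another. This does not require collapse. Collapsed features with ETF or orthogonal directions satisfy it with $\eta=0$.

Let $\mathbf v_k$ be the minimizer of

$$G_k(\mathbf v)=t\,\mathbb E_k\log\big(1+Ce^{-\mathbf v^\top\mathbf g}\big)+\tfrac12\|\mathbf v\|^2.$$

This problem involves only the features of class $k$.

**Theorem 4.** *Let the features be $(L,R)$-bounded and $\eta$-separated, and put*

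$$\delta=\frac1{\sqrt R}+\frac{2(1+s)}C+\frac{22(1+s)^4C^\eta}R.$$

*If $s\delta<1$, then $\|\mathbf w_k^*-\mathbf v_k\|\le tL\delta$ for every $k$.*

When $R$ is of order $C$ and $\eta$ is fixed, the condition allows $s$ to grow as a small power of $C$. This is far beyond $\log C$. For nearly collapsed features, $\mathbf v_k$ is determined by a scalar equation.

**Corollary 1.** *In the setting of Theorem 4, let $r_k=\|\boldsymbol\mu_k\|>0$. Suppose that $\|\mathbf g-\boldsymbol\mu_k\|\le\nu r_k$ for all features of class $k$, where $\nu\le1/6$. Let $a_k>0$ solve $a_k(1+e^{a_kr_k^2}/C)=t$. Then*

$$\|\mathbf w_k^*-a_k\boldsymbol\mu_k\|\le8\nu a_kr_k+tL\delta.$$

*If $C\ge21$, then also*

$$1-\frac{2\log\log C}{\log C}\le\frac{a_k}{\min\{t,\ r_k^{-2}\log(C(1+tr_k^2))\}}\le1.$$

To interpret this, let $C\to\infty$ with $\eta$ fixed and $\nu\to0$. Suppose that $R\ge C^{1-o(1)}$, $s\le C^{o(1)}$, and $\min_kr_k\ge LC^{-o(1)}$. Then $\delta\le C^{-\min\{1/2,1-\eta\}+o(1)}$, while $a_kr_k\ge tLC^{-o(1)}$. Uniformly in $k$, we obtain

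$$\mathbf w_k^*=\min\Big\{t\,r_k,\ \frac{\log C}{r_k}\Big\}\Big(\frac{\boldsymbol\mu_k}{r_k}+o(1)\Big),\tag{4}$$

where $o(1)$ is a vector whose norm tends to zero. Each class therefore has a critical WD,

$$\lambda_k=\frac{\overline N\,r_k^2}{N\log C}.$$

Suppose that $r_k\propto N_k^{-\gamma}$ with $\gamma>0$, so that tail features are longer. Within the regime above, (4) gives three cases.

- If $\lambda\ge\max_k\lambda_k$, the second stage performs multiplicative LA with exponent $\gamma$.
- If $\lambda$ lies between the smallest and largest $\lambda_k$, the leading-order norms rise from the head classes and then fall toward the tail.
- If $\lambda\le\min_k\lambda_k$, the second stage performs multiplicative LA with exponent $-\gamma$. The head classes get the longest weights, although the loss is class-balanced.

## 6 Conclusion

We determined how accurately the second stage of WB performs implicit LA. The worst-case error is governed by equation (3) at every strength of WD. Under NC, implicit LA holds up to the logit scale $\log C$ and reverses beyond it. For the first stage, we found the exact worst-case cone effect.

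Our results concern the exact minimizer of (1), without a bias, MaxNorm, or early stopping. The gain over $O(t^2)$ needs a large $R$, which a strong cone effect prevents because $R\|\boldsymbol\mu\|^2\le L^2$. The constants in Theorems 2(b) and 4 are not optimized, and Theorem 4 reaches the threshold only for very large $C$. We ran no experiments, and measuring the reversal on trained networks is left for future work.

## References

- S. Alshammari, Y.-X. Wang, D. Ramanan, and S. Kong. Long-tailed recognition via weight balancing. CVPR, 2022.
- Y. Cui, M. Jia, T.-Y. Lin, Y. Song, and S. Belongie. Class-balanced loss based on effective number of samples. CVPR, 2019.
- H. Dang, T. Tran, T. Nguyen, and N. Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. ICML, 2024.
- N. Hasegawa and I. Sato. Exploring weight balancing on long-tailed recognition problem. ICLR, 2024. arXiv:2305.16573.
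- N. Hasegawa and I. Sato. Multiplicative logit adjustment approximates neural-collapse-aware decision boundary adjustment. ICLR, 2025.
- B. Kim and J. Kim. Adjusting decision boundary for class imbalanced learning. IEEE Access, 2020.
- W. Liang, Y. Zhang, Y. Kwon, S. Yeung, and J. Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. NeurIPS, 2022.
- A. Mnih and Y. W. Teh. A fast and simple algorithm for training neural probabilistic language models. ICML, 2012.
- A. B. Owen. Infinitely imbalanced logistic regression. JMLR, 8:761–773, 2007.
- L. Pan and X. Cao. Towards understanding neural collapse: The effects of batch normalization and weight decay. arXiv:2309.04644, 2023.
- V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
- S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. NeurIPS, 2003.
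- C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. NeurIPS, 2022.
- B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. arXiv:1505.07634, 2015.
- Y. Yang, S. Chen, X. Li, L. Xie, Z. Lin, and D. Tao. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? NeurIPS, 2022.
- *What does a fixed probe measure? Embedding scale and class counts in few-shot evaluation.* arXiv:2612.44156.

## A Appendix

### A.1 Notation

In Appendices A.2.2–A.2.5 we assume $L=1$, so that $s=t$. This loses nothing, because replacing $(\mathbf g,\mathbf W,t)$ by $(\mathbf g/L,L\mathbf W,tL^2)$ multiplies (1) by $L^2$, and the same holds for $G_k$. In those sections $\mathbf W$, $z_k$, and $p_k$ refer to the minimizer.

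| Symbol | Definition |
|---|---|
| $\sigma$ | $R^{-1/2}$ |
| $\Lambda$ | $\log(eR)$, which satisfies $\Lambda\ge1$ and $\sigma\Lambda\le2$ |
| $\tau$ | $1+t$ |
| $Z$ | $\frac1C\sum_le^{z_l}$ |
| $f_k$ | $(e^{z_k}-1)/Z$, so that $Cp_k=f_k+1/Z$ |
| $\tilde{\boldsymbol\mu}$ | $\mathbb E[\mathbf g/Z]$ |
| $\mathbf b_k$ | $\mathbb E[f_k\mathbf g]$ |
| $m_k$ | $\lVert\boldsymbol\mu_k-\tilde{\boldsymbol\mu}\rVert$ |
| $S(x)$ | $C/(C+e^x)$ |

### A.2 Proof

#### A.2.1 Proof of Theorem 1

An ETF satisfies $\mathbf W^\top\mathbf W=\frac C{C-1}(\mathbf I-\frac1C\mathbf 1\mathbf 1^\top)$. This has two consequences.

- The squared gradient norm for class $k$ is $\frac C{C-1}\|\mathbf p-\mathbf e_k\|^2$, where $\mathbf e_k$ is the $k$th basis vector.
- The attainable logit vectors are those with zero sum. The shortest feature with logits $\mathbf z$ has squared norm $\frac{C-1}C\|\mathbf z\|^2$.

Consider a zero-sum vector with $z_k-z_j=x$ and $z_k-z_l=x'$ for all $l\notin\{k,j\}$. For this vector, the left sides of (2) equal $\|\mathbf p-\mathbf e_k\|^2$ and $\|\mathbf z\|^2$. Hence every point of $\mathcal A$ gives an admissible feature.

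Conversely, let $\mathbf g$ be admissible for class $k$. Then $1-p_k\le\epsilon$, so

$$z_k-z_l\ge\log\frac{1-\epsilon}\epsilon>0\qquad(l\ne k).\tag{5}$$

Let $z_j$ be the second largest logit. Replace each of the remaining $C-2$ logits by

$$\bar z=\log\Big(\frac1{C-2}\sum_{l\notin\{k,j\}}e^{z_l}\Big).$$

This preserves $p_k$ and $p_j$ and equalizes the other probabilities. Thus $\|\mathbf p-\mathbf e_k\|$ does not increase.

Split the sum of squared deviations of the logits from their mean into three parts: within $\{k,j\}$, within its complement, and between the two groups. The first part is unchanged, and the second becomes zero. The third does not increase, because $\bar z$ lies between the old mean of the complement and $z_j$.

After recentering the logits, we conclude that $(z_k-z_j,\,z_k-\bar z)\in\mathcal A$. Hence $\mathcal A\neq\emptyset$, and $z_k-z_l\ge x_*$ for every $l\ne k$.

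Now let $\mathbf g$ and $\mathbf g'$ be admissible for any two classes $k\ne j$. Put

$$\mathbf n=\frac{\mathbf w_k-\mathbf w_j}{\|\mathbf w_k-\mathbf w_j\|},\qquad\beta=\frac{x_*}L\sqrt{\frac{C-1}{2C}}.$$

Then $\mathbf n^\top\mathbf g/\|\mathbf g\|\ge\beta$ and $\mathbf n^\top\mathbf g'/\|\mathbf g'\|\le-\beta$. The normalized features are at distance at least $2\beta$, so their cosine is at most $1-2\beta^2$.

For equality, take the shortest feature given by a point $(x_*,x')\in\mathcal A$. Since $d\ge C$, we can add a vector orthogonal to all $\mathbf w_l$ to make its norm exactly $L$. Reflection in $\mathbf n^\perp$ exchanges $\mathbf w_k$ with $\mathbf w_j$ and fixes the other weights. The reflected feature is therefore admissible for class $j$, and the two features have cosine $1-2\beta^2$. Applying (5) to the first of them gives $x_*\ge\log\frac{1-\epsilon}\epsilon$. ∎

#### A.2.2 Proof of Theorem 2

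For any scalar function $\phi$ of the sample, Cauchy–Schwarz in each direction gives

$$\|\mathbb E[\phi\,\mathbf g]\|\le\sigma(\mathbb E\phi^2)^{1/2}.\tag{6}$$

The stationarity condition for (1) is

$$\mathbf w_k=t\boldsymbol\mu_k-tC\,\mathbb E[p_k\mathbf g]=t(\boldsymbol\mu_k-\tilde{\boldsymbol\mu}-\mathbf b_k).\tag{7}$$

Summing over $k$ gives $\sum_k\mathbf w_k=\mathbf0$. As is standard in analyses of NC, Jensen's inequality then gives $Z\ge1$. By (6), $\|\tilde{\boldsymbol\mu}\|\le\sigma$, and so $m_k\le1+\sigma\le2$.

We need two lemmas. The first controls the weights, so that no assumption on them is needed.

**Lemma 1.** *For every $k$,*

$$\|\mathbf w_k\|\le tm_k,\qquad0\le\mathbb E[f_kz_k]\le t\|\mathbf b_k\|(m_k-\|\mathbf b_k\|)\le t.$$

*Moreover, every sample satisfies $\frac1C\sum_lz_l^2\le8\tau t^2\sigma^2$.*

*Proof.* Since $f_k$ has the sign of $z_k$, we have $\mathbf w_k^\top\mathbf b_k=\mathbb E[f_kz_k]\ge0$. Taking the inner product of (7) with $\mathbf w_k$ gives $\|\mathbf w_k\|\le tm_k$. Taking it with $\mathbf b_k$ gives

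$$\mathbb E[f_kz_k]\le t\|\mathbf b_k\|(m_k-\|\mathbf b_k\|)\le tm_k^2/4\le t.$$

We have $f_k\le e-1$ when $z_k\le1$, and $f_k\le f_kz_k$ when $z_k\ge1$. Hence $C\,\mathbb Ep_k\le1+\mathbb Ef_k\le e+t$.

Let $\mathbf a\in\mathbb R^C$ be a unit vector. By (7), $\mathbf W\mathbf a=tC\,\mathbb E[(a_y-\mathbf a^\top\mathbf p)\mathbf g]$. Furthermore,

$$\mathbb E(a_y-\mathbf a^\top\mathbf p)^2\le2\,\mathbb Ea_y^2+2\sum_ka_k^2\,\mathbb Ep_k\le\frac{2(1+e+t)}C\le\frac{8\tau}C.$$

Now (6) gives $\|\mathbf W\|_{\rm op}^2\le8C\tau t^2\sigma^2$. The last claim follows from $\|\mathbf g\|\le1$. ∎

The second lemma bounds $\mathbb E[f_kz_k]$ from below. It takes the place of a Taylor expansion and holds for logits of any size.

**Lemma 2.** *For every $k$, $\ \mathbb E[f_kz_k]\ge\|\mathbf b_k\|\log(1+R\|\mathbf b_k\|)$.*

*Proof.* Assume $\mathbf b_k\ne\mathbf0$. The function $\psi(q)=q\log(1+q)$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. Since $Z\ge1$, we have $|f_k|\le e^{|z_k|}-1$. Therefore

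$$f_kz_k=|f_k||z_k|\ge\psi(|f_k|).$$

Put $x=|\mathbf b_k^\top\mathbf g|/\|\mathbf b_k\|$. Then $0\le x\le1$, $\mathbb E[Rx^2]\le1$, and $\mathbb E[|f_k|x]\ge\|\mathbf b_k\|$. For $0<x\le1$, concavity of the logarithm gives $x\log(1+q/x)\le\log(1+q)$. Multiplying by $q$ gives $x^2\psi(q/x)\le\psi(q)$.

Apply Jensen's inequality to the values $|f_k|/x$ with weights $Rx^2$, placing the leftover mass $1-\mathbb E[Rx^2]$ at the value $0$. This gives

$$R\,\mathbb E\psi(|f_k|)\ge\mathbb E\big[\mathbb 1_{x>0}\,Rx^2\,\psi(|f_k|/x)\big]\ge\psi\big(R\,\mathbb E[|f_k|x]\big)\ge\psi(R\|\mathbf b_k\|).$$

Dividing by $R$ proves the lemma. ∎

*Proof of Theorem 2(a).* Lemmas 1 and 2 give

$$\log(1+R\|\mathbf b_k\|)\le t(m_k-\|\mathbf b_k\|),$$

which is also true when $\mathbf b_k=\mathbf0$. Comparing with (3) gives $\|\mathbf b_k\|\le\omega(m_k)$. The claim now follows from (7). ∎

*Proof of Theorem 2(b).* By part (a),

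$$\|\mathbf w_k-t(\boldsymbol\mu_k-\boldsymbol\mu)\|\le t\,\omega(1+\sigma)+t\|\boldsymbol\mu-\tilde{\boldsymbol\mu}\|.\tag{8}$$

We bound the two terms in turn.

The inverse function of $\omega$ is $m=\omega+t^{-1}\log(1+R\omega)$. For $0<m\le2$ we have $1+\log(1+R\omega)\le1+\log(3R)\le3\Lambda$. Using $\frac q{1+q}\ge\frac{\log(1+q)}{1+\log(1+q)}$ with $q=R\omega$, we get

$$\omega\frac{dm}{d\omega}=\omega+\frac1t\cdot\frac{R\omega}{1+R\omega}\ge\frac m{3\Lambda}.$$

Integrating from $m=1$ to $m=1+\sigma$ yields

$$\omega(1+\sigma)\le(1+\sigma)^{3\Lambda}\omega_*\le e^{3\sigma\Lambda}\omega_*\le(1+3e^6\sigma\Lambda)\,\omega_*.\tag{9}$$

For the second term, apply (6) with $\phi=1-1/Z$:

$$\|\boldsymbol\mu-\tilde{\boldsymbol\mu}\|\le\sigma\min\{1,\ \max(Z-1)\},\tag{10}$$

where the maximum is over samples. If $\omega_*\ge1/(2\Lambda)$, the right side is at most $2\sigma\Lambda\omega_*$.

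Suppose instead that $\omega_*<1/(2\Lambda)$. Put

$$u=t(1-\omega_*)=\log(1+R\omega_*),\qquad B=t(1+\sigma).$$

Then $u\le\Lambda$, so $t\le2\Lambda$ and $\tau\le3\Lambda$. Also $1\le B/u\le4$ and $B-u=t\sigma+t\omega_*\le5$. Since $(1-e^{-q})/q$ is decreasing in $q$,

$$e^B-1\le\frac Bu\,e^{B-u}(e^u-1)\le4e^5R\omega_*.$$

By Lemma 1, $|z_l|\le B$. The power series of the exponential then gives $e^{z_l}-1-z_l\le z_l^2(e^B-1)/B^2$. Using $\sum_lz_l=0$, Lemma 1, and $t\le B$, we obtain

$$Z-1=\frac1C\sum_l(e^{z_l}-1-z_l)\le8\tau\sigma^2(e^B-1)\le96e^5\Lambda\omega_*.$$

In both cases, (10) is at most $96e^5\sigma\Lambda\omega_*$. Substituting this and (9) into (8) completes the proof. ∎

#### A.2.3 Proof of Theorem 3

The ETF vectors sum to zero, and their average outer product is $1/R$ times an orthogonal projection. The features are therefore centered and $(1,R)$-bounded.

We look for a stationary point of the form $\mathbf w_k=t(1-\xi)\boldsymbol\mu_k$. Put $x=(1+1/R)\,t(1-\xi)$. Then $Cp_k$ equals $(R+1)e^x/(e^x+R)$ at the vector $\boldsymbol\mu_k$, and $(R+1)/(e^x+R)$ at each of the other $R$ vectors. Hence

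$$C\,\mathbb E[p_k\mathbf g]=\frac{e^x-1}{e^x+R}\,\boldsymbol\mu_k.$$

Stationarity thus holds exactly when $\xi=(e^x-1)/(e^x+R)$, that is, when

$$\log\frac{1+R\xi}{1-\xi}=\Big(1+\frac1R\Big)t(1-\xi).\tag{11}$$

This equation has a unique root in $(0,1)$. The root gives the minimizer, and the error is exactly $t\xi$.

If $\xi\ge\omega_*$, we are done. Assume $\xi<\omega_*$, and put $u=t(1-\omega_*)=\log(1+R\omega_*)$. By (11),

$$\log\frac{1+R\xi}{1-\xi}\ge u+t(\omega_*-\xi).\tag{12}$$

Dropping the last term gives $1+R\xi\ge(1-\xi)(1+R\omega_*)$. Rearranging,

$$\frac\xi{\omega_*}\ge\frac1{1+1/R+\omega_*}\ge\frac13.$$

If $\omega_*\le\sigma$, the middle expression is at least $1-2\sigma\ge1-4/\Lambda$.

If $\omega_*>\sigma$, then $u\ge\log(1+\sqrt R)\ge\Lambda/4$. Since $\log(1+R\xi)\le u$, inequality (12) gives

$$t(\omega_*-\xi)\le-\log(1-\xi)\le\frac{\omega_*}{1-\omega_*}.$$

Hence $\xi/\omega_*\ge1-1/u\ge1-4/\Lambda$. ∎

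#### A.2.4 Proof of Theorem 4

Put $\Delta=\max_k\|\mathbf w_k-\mathbf v_k\|$. We first prove a conditional bound, and then remove the condition by continuity in $t$.

**Lemma 3.** *If the features are $(1,R)$-bounded and $\eta$-separated, and $\Delta\le1$, then $\Delta\le t\delta$.*

*Proof.* The stationarity condition for $G_k$ is

$$\mathbf v_k=t\,\mathbb E_k[S(\mathbf v_k^\top\mathbf g)\,\mathbf g].\tag{13}$$

Let $q$ be the minimum of $\mathbf v_k^\top\mathbf g$ over class $k$. By (13), $q\le\|\mathbf v_k\|\le tCe^{-q}$. Hence $e^q\le\max\{e,tC\}\le2\tau C$.

Equation (13) also writes $\mathbf v_k$ as a nonnegative combination of features of class $k$. Separation therefore gives $\mathbf v_k^\top\mathbf g'\le\eta q$ for every feature $\mathbf g'$ of another class. Since $\Delta\le1$, every sample satisfies

$$z_l\le T\equiv1+\eta\log(2\tau C)\quad(l\ne y),\qquad\text{where }e^T\le2e\tau C^\eta.\tag{14}$$

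Separating the contribution of class $k$ in (7), we get

$$\frac1t\nabla G_k(\mathbf w_k)=\mathbb E_k\big[(1-p_k-S(z_k))\mathbf g\big]-\mathbb E\big[\mathbb 1_{y\ne k}(f_k+1/Z)\mathbf g\big].\tag{15}$$

For the second term, (14) gives $|f_k|\le e^T|z_k|$ when $y\ne k$. Lemma 1 gives $\mathbb Ez_k^2\le\sigma^2\|\mathbf w_k\|^2\le4t^2\sigma^2$. By (6), this term has norm at most $\sigma+2t\sigma^2e^T$.

For the first term, fix a sample of class $k$ and put $D=\sum_{l\ne k}e^{z_l}$. Then

$$|1-p_k-S(z_k)|=\frac{e^{z_k}|D-C|}{(D+e^{z_k})(C+e^{z_k})}\le\frac{|D-C|}C.$$

The logits sum to zero, so

$$D-C=-1-z_k+\sum_{l\ne k}(e^{z_l}-1-z_l).$$

By (14), each summand lies in $[0,e^Tz_l^2/2]$. Lemma 1 now gives

$$\frac{|D-C|}C\le\frac{2\tau}C+4\tau t^2\sigma^2e^T.$$

Finally, $G_k$ is $1$-strongly convex and $2t+4\tau t^2\le4\tau^3$. Combining the bounds on the two terms of (15) with (14),

$$\|\mathbf w_k-\mathbf v_k\|\le\|\nabla G_k(\mathbf w_k)\|\le t\Big(\sigma+\frac{2\tau}C+8e\,\tau^4C^\eta\sigma^2\Big)\le t\delta.\qquad∎$$

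*Proof of Theorem 4.* Fix the features, and regard $\Delta$ and $\delta$ as functions of a parameter $t'\in[0,t]$ in place of $t$. Both objectives have the form $t'H+\frac12\|\cdot\|^2$, where $H$ is convex with bounded gradient. By strong convexity, their minimizers are Lipschitz in $t'$. Thus $\Delta$ is continuous, and $\Delta(0)=0$.

Whenever $\Delta(t')\le1$, Lemma 3 gives $\Delta(t')\le t'\delta(t')\le t\delta(t)<1$. So $\Delta$ never equals $1$ on $[0,t]$, and by continuity it stays below $1$. Applying Lemma 3 at $t'=t$ proves the theorem. ∎

#### A.2.5 Proof of Corollary 1

By (13), $\mathbf v_k=a\bar{\mathbf g}$, where $a=t\,\mathbb E_kS(\mathbf v_k^\top\mathbf g)$ and $\bar{\mathbf g}$ is a convex combination of features of class $k$. Hence $\|\bar{\mathbf g}-\boldsymbol\mu_k\|\le\nu r_k$. For every feature $\mathbf g$ of class $k$,

$$|\bar{\mathbf g}^\top\mathbf g-r_k^2|\le(2\nu+\nu^2)r_k^2\le3\nu r_k^2.$$

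Since $S$ is decreasing,

$$tS\big((1+3\nu)ar_k^2\big)\le a\le tS\big((1-3\nu)ar_k^2\big).$$

The function $x\mapsto x-tS(xr_k^2)$ is increasing and vanishes at $a_k$. By the last display, it is nonpositive at $(1-3\nu)a$ and nonnegative at $(1+3\nu)a$. Thus $|a-a_k|\le3\nu a$, and in particular $a\le2a_k$. It follows that

$$\|\mathbf v_k-a_k\boldsymbol\mu_k\|\le\nu ar_k+3\nu ar_k\le8\nu a_kr_k.$$

Theorem 4 now gives the first claim.

For the second claim, put $s_k=tr_k^2$, $u=a_kr_k^2$, and $U=\log(C(1+s_k))\ge3$. Then $u(1+e^u/C)=s_k$, so $u\le s_k$. Also, either $u\le1$ or $e^u\le Cs_k$, so $u\le U$. This proves the upper bound.

For the lower bound, put $\zeta=2\log U/U<1$ and $x=(1-\zeta)\min\{s_k,U\}$. Then $e^x/C\le(1+s_k)/U^2$ and $x(1+s_k)\le s_k(1+U)$. Since $(1+U)/U^2\le\zeta$ for $U\ge3$,

$$x\Big(1+\frac{e^x}C\Big)\le(1-\zeta)s_k+\frac{1+U}{U^2}s_k\le s_k.$$

The left side is increasing in $x$, so $u\ge x$. Finally, $\log U/U$ is decreasing for $U\ge3$, and $U\ge\log C\ge3$. Hence $\zeta\le2\log\log C/\log C$. ∎
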